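# Transformers are Efficient Lexers, but Not Shallow Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2024) showed that small transformers can parse, resolve and type-check clean programs in the language **Mini-Husky**, once a tokenizer has cut the text into lexemes and numbered them. We ask how many layers a transformer needs for that first step. The answer depends on the syntax of literals and comments. With the syntax of C, a transformer of constant size finds the lexemes. With the backtick of JavaScript the task is $\mathsf{NC}^1$-complete, with Rust-style raw strings it is $\mathsf{LOGSPACE}$-complete, and with nested string interpolation it is $\mathsf{LOGDCFL}$-complete. The first two hardness results hold for programs of constant syntactic depth. Assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, we determine exactly which combinations of quotes, flat comments and nested comments admit constant depth. For texts of length $L$ and nesting depth $D$, we give a tokenizer with $O(\log L+D)$ layers, and the one-versus-two-cycle conjecture makes the $\log L$ term necessary. Finally, we show that lexemes of arbitrary length can be numbered exactly in $O(\log\log L)$ layers, exponentially fewer than classical doubling uses.

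## 1 Introduction

Zhai et al. (2024) study transformers as compilers for Mini-Husky, a small language modeled on JavaScript and Rust. For programs of length $L$, abstract syntax tree (AST) depth $D$ and type-inference depth $H$, their encoders have $O(\log L+D+H)$ layers. They appeal to the *clean code principle* to argue that $D$ and $H$ are small.

Their pipeline begins with a token stream. The tokenizer is assumed, long identifiers are assumed to be interned, and the grammar leaves the production for literals unspecified. A language model gets no such help, since its subword vocabulary does not tell it where a string ends. We therefore ask:

> *How many layers does a transformer need to produce the token stream itself, and does clean code make this easy?*

We fill in the missing production in three standard ways and obtain different answers.

| Literals and comments | Finding the lexemes | Layers |
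|---|---|---|
| C | in $\mathsf{TC}^0$ | $O(1)$ |
| JavaScript, constant $D$ | $\mathsf{NC}^1$-complete | not $O(1)$; at most $O(\log L)$ |
| Rust-style raw strings, constant $D$ | $\mathsf{LOGSPACE}$-complete | $\Theta(\log L)$ |
| JavaScript, arbitrary $D$ | $\mathsf{LOGDCFL}$-complete | $O(\log L+D)$ |

The constructions and completeness results are unconditional. The two lower bounds on layers use the standard conjectures in Section 3.

**Technical Challenges and Our Technique.**

- **Delimiters hide one another.** A quote inside a comment has no effect, and neither does a comment opener inside a string. We follow the lexer from several start states at once and use literals to protect some runs while acting on the others.
- **Interpolation makes lexing recursive.** Treating one nesting level at a time costs $D\log L$ layers. We run pointer jumping on all levels together and analyze it with weights.
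- **A long name does not fit in one vector.** Every fixed hash function has collisions. We use an expander to compress most of the text exactly, and spend the freed positions on compressing faster in the next round.

**Contributions.**

- **A dichotomy for delimiters** (Theorem 1). Three kinds of quotes admit constant depth, while four are $\mathsf{NC}^1$-complete. So is one quote together with one nested comment.
- **Lower bounds on clean code** (Theorem 2, Corollary 1). On raw text, symbol resolution is hard even for constant $D$ and $H$.
- **A tokenizer within the compiler's budget** (Theorem 3, Corollary 2).
- **Exact interning in doubly logarithmic depth** (Theorem 4).

## 2 Related Work

**Expressive Power of Transformers.** Constant-depth transformers lie in $\mathsf{TC}^0$ (Merrill et al., 2022; Chiang, 2025). Building on Krohn and Rhodes (1965) and Barrington (1989), Liu et al. (2023) simulate solvable automata in constant depth and all finite automata in logarithmic depth. Our finite-state cases use this solvability criterion; our contribution there is to find the groups inside lexers. Nested comments, raw strings and interpolation are not finite-state. Even at nesting depth $D$, the JavaScript lexer has $2^{\Theta(D)}$ states, so the generic simulation has width exponential in $D$. Jerad et al. (2026) recognize unambiguous context-free languages with $O(\log^2L)$ layers and $O(L^3)$ padding tokens. Our constructions use no padding. Our logarithmic lower bound follows the method of Sanford et al. (2024). Unconditional polynomial size bounds for multi-layer encoders face a circuit barrier (Chen et al., 2024).

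**Parallel Lexing.** Hillis and Steele (1986) lex by a prefix scan, Langdale and Lemire (2019) locate JSON strings by the parity of quotes, and Nidhögg (2026) studies points where a text can safely be split. We know of no earlier complexity classification of literal syntax. Our permutation gadgets resemble pebble motion on graphs (Kornhauser et al., 1984). Theorem 3 builds on pointer jumping (Wyllie, 1979) and on running a contraction backwards (Miller and Reif, 1985).

**Naming Strings.** The doubling method of Karp, Miller and Rosenberg (1972) is exact and takes logarithmically many rounds. Random fingerprints (Karp and Rabin, 1987) are faster but can fail. Theorem 4 uses the expander of Guruswami, Umans and Vadhan (2009) and the weighted collision argument of Berinde et al. (2008).

## 3 Preliminaries

**Encoder-Only Transformer.** We use the architecture of Zhai et al. The text $w_1\dots w_L$ lies between markers at positions $0$ and $L+1$. Position $p$ receives its character and the numbers $(1,p,p^2)$. A head at $p$ averages the values at those $p'$ that maximize
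$$Q_p^\top K_{p'}+\lambda_1(p'-p)+\lambda_2\mathbf 1[p'>p].$$
Attention alternates with position-wise ReLU layers, both with residual connections. Weights may depend on $L$. Weights and activations are fixed-point numbers with $O(\log L)$ bits, and each sublayer is evaluated exactly and then rounded. *Constant size* means that the number of layers, the number of heads and the model dimension are all $O(1)$.

**Complexity Classes.** Hardness is under polynomial-length non-uniform projections, in which each output character depends on at most one input bit. We pad gadgets with blanks to give them equal lengths. We use four facts.

- **(F1)** Transformers of constant depth and polynomial dimension compute functions in non-uniform $\mathsf{TC}^0$. A sublayer needs only iterated addition, multiplication, comparison and division, which are in $\mathsf{TC}^0$ (Hesse et al., 2002).
- **(F2)** Every $\mathsf{NC}^1$ language has polynomial-size formulas. It also projects to products in $S_5$ that equal the identity on rejected inputs and a 5-cycle on accepted inputs (Barrington, 1989).
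- **(F3)** Every $\mathsf{LOGSPACE}$ language has polynomial-size *jump programs*, whose nodes are time-stamped configurations. Node $i\le m$ jumps to a node $j(i)\in(i,m+2]$ determined by one input bit. The run starts at $1$ and stops at $m+1$ (accept) or $m+2$ (reject).
- **(F4)** $\mathsf{LOGDCFL}$ is the class decided in polynomial time by deterministic logspace machines with a stack (Sudborough, 1978). Time-stamping and coding the stack in binary give polynomial-size *stack programs*. Node $i\le m$ pops a bit $\beta$, pushes a word $u_{i\beta}$ and advances by $d_{i\beta}\ge1$, where $u_{i\beta}$ and $d_{i\beta}$ depend on one input bit. The run starts at node $1$ with stack $0$ and stops at node $m+1$ with only the answer bit on the stack.

**Conjectures.** The first is $\mathsf{TC}^0\ne\mathsf{NC}^1$, for the non-uniform classes. The second is the *one-versus-two-cycle conjecture* (see Sanford et al., 2024). It concerns massively parallel protocols with polynomially many machines, arbitrary local computation and $O(n^\delta)$ words per machine, for fixed $\delta<1$. It says that they need $\Omega(\log n)$ rounds to distinguish an $n$-cycle from two $n/2$-cycles.

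## 4 Lexical Analysis and Three Dialects of Mini-Husky

The following programs differ by one character. In the first, `z` is an undeclared identifier. In the second, it is part of a comment.

```
fn f() { "/*"; z; /*";"*/ }
fn f() {  /*"; z; /*";"*/ }
```

**Dialects.** In ordinary code, a lexeme is a maximal run of word characters or a single punctuation mark. The dialects differ in their literals.

- **C.** Literals are enclosed in `"` or `'`, contain no newline, and use the backslash as an escape. Comments run from `/*` to the next `*/`, or from `//` to the next newline.
- **JavaScript.** We add templates enclosed in backticks. Inside a template, `${` returns to code until the matching `}`. The pieces of template text are lexemes.
- **Rust.** We add raw strings to the C dialect. For any $k\ge1$, the letter `r`, then $k$ hashes, then `"` opens a string. The first later `"` followed by $k$ hashes closes it.

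A text is *valid* if its literals and comments are closed and its braces balance. Its *brace depth* counts nested `{` and `${`, and is at most its AST depth. Transformers for the dialects need to be correct only on valid texts.

**Delimiter Systems.** To classify syntax in general, we also treat delimiters as single letters. A system of *signature* $(a,b,c)$ has $a$ quotes, $b$ flat pairs, $c$ nested pairs and a blank. Kind $i$ has an opener $\langle_i$ and a closer $\rangle_i$, which coincide exactly when the kind is a quote. The lexer starts in code, where $\langle_i$ takes it into kind $i$ at depth 1. Inside kind $i$, the closer lowers the depth, and depth 0 means code. For a nested kind, the opener raises the depth. Every other letter leaves the state unchanged.

**Segmentation.** For a dialect, the task is to mark where each lexeme and comment begins and ends. Its decision version, **Occurs**, asks whether `z` is one of the lexemes. For a delimiter system, the task is to say after each position whether the lexer is in code. Its decision version concerns the last position.

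**Interning.** Given the segmentation, the task is to give each lexeme the index of the first lexeme equal to it. *Tokenization* is segmentation and interning, followed by moving the $k$th lexeme's number to position $k$.

## 5 Expressive Power of Transformers as Lexers

### 5.1 Delimiter Systems

**Definition 1 (Tame signature).** The signature $(a,b,0)$ is tame if $a\le3$ and $a+b\le4$. The only other tame signatures are $(0,5,0)$, $(0,0,1)$ and $(0,1,1)$.

**Theorem 1.** *A delimiter system of tame signature is segmented by a transformer of constant size. For every other signature, segmentation is $\mathsf{NC}^1$-hard. Among these, it is $\mathsf{NC}^1$-complete if $c\le1$, and $\mathsf{LOGSPACE}$-complete if $c\ge2$ and $a+b+c\ge3$.*

Unless $\mathsf{TC}^0=\mathsf{NC}^1$, tameness is therefore equivalent to having transformers of constant depth and polynomial dimension.

*Proof Sketch.* A quote exchanges code with one other state, so four quotes generate $S_5$. A nested comment skips a subformula, which gives short-circuit evaluation. Two nested kinds and a third kind implement arbitrary forward jumps. The full proof is in Appendix B. ∎

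### 5.2 The Three Dialects

**Theorem 2.**

1. *The C dialect is segmented by a transformer of constant size.*
2. *For the JavaScript dialect with any fixed bound $D\ge1$ on brace depth, Occurs is $\mathsf{NC}^1$-complete. Hardness holds even if all literals and comments have bounded length.*
3. *For the Rust dialect, Occurs is $\mathsf{LOGSPACE}$-complete.*
4. *For the JavaScript dialect with unbounded brace depth, Occurs is $\mathsf{LOGDCFL}$-complete, even on syntactically correct JavaScript expressions.*

*The hard instances in parts 2 and 3 are programs of constant AST depth without variable declarations. Their only possible error is an undeclared `z`.*

**Corollary 1.** *Consider segmentation or symbol resolution on raw text, for programs of constant AST depth.*

1. *Unless $\mathsf{TC}^0=\mathsf{NC}^1$, no transformer of constant depth and polynomial dimension performs it in the JavaScript or Rust dialect.*
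2. *Under the one-versus-two-cycle conjecture, transformers of dimension at most $L^{1/5}$ need $\Omega(\log L)$ layers for it in the Rust dialect.*

*Proof Sketch.* The word `/*/` both opens and closes a comment, so it acts as a third quote in C. The backtick is a fourth. A raw string is a jump whose target is its number of hashes. The two kinds of opening brace store a binary stack. The full proofs are in Appendix C. ∎

Rust itself limits raw strings to 255 hashes, and part 3 needs that limit removed. Appendix C shows that Rust's nested comments give $\mathsf{NC}^1$-hardness without any raw strings.

### 5.3 Segmentation in Logarithmic Depth

**Theorem 3.** *In each dialect, valid texts of length $L$ and brace depth at most $D$ are segmented by a transformer with $O(1)$ heads whose dimension and number of layers are $O(\log L+D)$.*

*Proof Sketch.* Each position computes where the lexer would go next if it arrived there. An opening brace learns its successor only after its body has been traversed. Giving a brace twice the weight of its body, we show that every three rounds of pointer jumping double the weight that can be crossed. The full proof is in Appendix D. ∎

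### 5.4 Interning

**Theorem 4.** *Lexemes of total length at most $L$ are interned exactly by a transformer with $O(1)$ heads and*

1. *$O(\log L)$ layers and constant dimension; or*
2. *$O(\log\log L)$ layers and dimension $\operatorname{polylog}L$, if each position also receives its binary digits.*

Part 2 uses no randomness and places no bound on the length of a single lexeme.

*Proof Sketch.* Suppose the strings occupy only $L/\rho$ positions. The free positions evaluate many hash functions on blocks of about $\rho^{1/5}$ symbols. By expansion, most blocks form the majority of some hash bucket, and such a block can be identified with certainty. Replacing these blocks by single symbols raises $\rho$ to $\rho^{1.1}$. The full proof is in Appendix E. ∎

A prefix count and a lookup move the lexemes into consecutive positions, which gives the following.

**Corollary 2.** *Tokenization in each dialect takes $O(\log L+D)$ layers and dimension. In the C dialect, it takes $O(\log\log L)$ layers under the conventions of Theorem 4(2).*

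The tokenizer thus fits within the bounds of Zhai et al. By Corollary 1, their $\log L$ term becomes conditionally necessary once the input is raw text.

### 5.5 Proof Vehicle: Register Programs

As in RASP (Weiss et al., 2021) and the Cybertron language of Zhai et al., we describe transformers by programs. Each position holds registers containing integers of magnitude $O(L)$.

**Lemma 1.** *Each operation below takes $O(1)$ layers, heads and temporary coordinates.*

- *(a) Addition, comparison and conditional assignment within a position.*
- *(b) Lookup: among the positions whose key equals a given constant-length tuple, copy registers from the first, or from the nearest on a chosen side, or report that none exists.*
- *(c) Counting the positions with a given key, prefix maxima, and prefix sums of nonnegative registers with total at most $L$.*
- *(d) The remainder of a number in $[0,L]$ modulo a constant.*

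These are standard constructions. Appendix A verifies them in the present model.

## 6 Comparisons between Transformers and RNNs

Zhai et al. show that type analysis requires RNNs with $\Omega(L)$ bits of state. For lexing, the advantage is reversed.

**Proposition 1.** *A one-layer RNN whose cell is a constant-size ReLU network, with $O(\log L)$ bits of state, decides Occurs in the Rust dialect, and in the JavaScript dialect at any fixed brace depth.*

*Proof.* The second lexer is finite-state. The first has a finite control and two counters, one for the hashes of the opener and one for the hashes after the latest quote. A step consists of the operations in Lemma 1(a). ∎

On raw text, each architecture therefore has a stage that it handles poorly. Small RNNs cannot check types, and, under the stated conjectures, shallow transformers cannot find the lexemes.

## 7 Conclusion

Bounded syntactic depth does not make tokenization shallow. The cost comes from how literals and comments interact, whereas long identifiers cost only $O(\log\log L)$ layers. Our dialects omit preprocessors and regular-expression literals, and our depth lower bounds are conditional. We leave open the exact complexity of signature $(0,0,2)$, which is $\mathsf{NC}^1$-hard and in $\mathsf{LOGSPACE}$, and whether exact interning is possible in constant depth at polylogarithmic dimension.

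## A Register Programs

**Proof of Lemma 1.** Write $\sigma$ for ReLU.

(a) For an integer $x$, we have $\mathbf 1[x\ge1]=\sigma(x)-\sigma(x-1)$. For a bit $\beta$ and $|x|\le M$,
$$\beta x=\sigma(x-M(1-\beta))-\sigma(-x-M(1-\beta)).$$
A register is cleared by adding its negative.

(b) Split each key entry into $O(1)$ integers in $[0,L]$. The score $2zp'-p'^2$ selects position $z$, so it fetches $z^2$. For a query tuple $z$ and key tuple $k$, use the score
$$2z^\top k-\|k\|^2=\|z\|^2-\|z-k\|^2.$$
Scale it so that $\lambda_1=\pm1$ only breaks ties. Penalize positions without a key, and choose a still larger $|\lambda_2|$ to select a side. Exactly one position is returned, and we test locally whether it is a match on the correct side.

(c) A prefix maximum uses the register as the score. For a prefix sum $s$, averaging over $0,\dots,p$ gives $sy$ and $y$, where $y=1/(p+1)$ is the average of the start-marker flag. For a count $s$, give the start marker the score $\|z\|^2$ of a match and do not break ties. This yields $y=1/(s+1)$ and $sy=1-y$. In both cases the score $2(sy)p'-yp'^2$ selects position $s$ with margin $y$. The margin survives rounding to $O(\log L)$ bits.

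(d) For each residue $e<r$, look up a position $p'$ with $rp'=z-e$. ∎

**Lemma 2** (after Liu et al., 2023). *If all subgroups of the transition monoid of a finite automaton are solvable, a transformer of constant size computes its state sequence.*

*Proof.* By the Krohn–Rhodes theorem, the automaton is a homomorphic image of a subautomaton of a fixed cascade of flip-flops and modular counters. The input of a component depends only on the current character and the previous states of earlier components. Compute the components in order. A flip-flop looks up its latest reset. A counter counts the occurrences of each possible increment and takes remainders. ∎

## B Delimiter System Proof

A *thread* is a run of the lexer from a chosen state. A subgroup $G$ of a transition monoid acts faithfully by permutations on the image $X$ of its identity element. Hence words representing elements of $G$ never merge two threads that start in $X$.

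### B.1 Tame Signatures with $c=0$

We apply Lemma 2. If $|X|\le4$, then $G$ is solvable, so assume $|X|\ge5$.

If $a+b\le4$, then $X$ contains all states. Flat delimiters merge states, so the words use only quotes and blanks. Thus $G\le S_{a+1}\le S_4$.

For $(0,5,0)$, the six states form a star centered at code, and at most one is empty. A letter that merges no threads either moves none or slides one along an edge into the empty state. Over a whole word, the empty state makes a closed walk in a tree. Such a walk reduces to nothing by deleting immediate backtracks, and a backtrack restores every thread. Thus $G$ is trivial.

### B.2 Tame Signatures with $c=1$

It suffices to treat $(0,1,1)$. Write the nested pair as parentheses and the flat pair as $\langle,\rangle$. Match parentheses over the whole text, ignoring other letters and unmatched closers.

Let $\pi(u)$ be the innermost opener still unmatched after position $u$, or $0$ if there is none. Let $h(u)$ be the number of opening minus closing parentheses up to $u$. Then $\pi(u)$ is the nearest opening parenthesis $j\le u$ with $h(j)=h(u)$, so one lookup computes it.

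Say that $u$ *threatens* $s$ if $w_u=\langle$ and $\pi(u)\le s<u$. Let $\nu(s)$ be the first such $u$, or $L+1$ if there is none. A thread in code after $s$ first enters the flat kind at $\nu(s)$.

*Computing $\nu$.* The number of threats to $s$ is
$$\delta(s)=\#\{u:w_u=\langle,\ \pi(u)\le s\}-\#\{u\le s:w_u=\langle\},$$
which Lemma 1(c) computes. Suppose $\delta(s)>0$, and put $u=\nu(s)$. For $s\le t<u$, every threat to $s$ threatens $t$, so $\delta(t)\ge\delta(s)$. If $u'$ threatens $u$, then $\pi(u')$ is $0$ or is unmatched at $u$, so $\pi(u')\le\pi(u)\le s$. The threats to $u$ are therefore the threats to $s$ other than $u$. Hence $\nu(s)$ is the first $t>s$ with $\delta(t)=\delta(s)-1$, which is a lookup.

*Locating the flat literals.* The lexer is outside the flat kind after $t$ if and only if $\nu(s)>t$ for some $s\le t$ with $s=0$ or $w_s=\rangle$. For necessity, let $s$ be the last time it left the flat kind, or $0$. For sufficiency, note that after $s$ the lexer is in code or in the nested kind. Its depth then stays at least that of the thread started in code after $s$, so it meets no $\langle$ in code up to $t$. A prefix maximum evaluates this condition.

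*Locating the nested comments.* The lexer is in the nested kind after $t$ if and only if $\pi(t)>0$ and it is outside the flat kind after $\pi(t)$. Indeed, if it is in a nested comment, that comment contains $\pi(t)$. Conversely, an opening parenthesis read outside the flat kind keeps the depth positive until it is matched.

### B.3 Hardness for $c=0$

In each remaining case we exhibit transpositions that generate $S_5$ on five states.

- If $a\ge4$, use code and four quote states, with the four quotes as generators.
- If $a\ge1$ and $a+b\ge5$, use five non-code states, the first belonging to a quote $q$. The word $\rangle_j\,q\,\langle_j$ exchanges states $1$ and $j$.
- If $a=0$ and $b\ge6$, use the first five flat states. The word $\rangle_i\langle_6\ \rangle_j\langle_i\ \rangle_6\langle_j$ exchanges $i$ and $j$.

Spell out the product from (F2). In the last two cases, put $\langle_1$ before it and $\rangle_1$ after it. The lexer ends in code exactly when the product is the identity.

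### B.4 Hardness for $c\ge1$

We translate a formula $\varphi$ with constants at its leaves into a word $E_\varphi$. Each claim follows by induction on $\varphi$.

*One quote $q$.* Put
$$E_{\rm true}=\varepsilon,\qquad E_{\neg\varphi}=E_\varphi\,q,\qquad E_{\varphi\wedge\psi}=E_\varphi\,(\,E_\psi\,).$$
Started inside the quote, $E_\varphi$ ends inside the quote if $\varphi$ is true and in code otherwise. In a conjunction, a true thread ignores the two new parentheses and evaluates $\psi$. A false thread skips the balanced word $(E_\psi)$.

*Two flat pairs.* Push negations to the leaves. Put $E_{\rm true}=\langle_1$, $E_{\rm false}=\langle_2$ and
$$E_{\varphi\wedge\psi}=E_\varphi\ \rangle_2\ (\ \rangle_1\ E_\psi\ )\ \langle_2 .$$
For a disjunction, exchange the indices. Started in code, $E_\varphi$ ends in kind 1 if $\varphi$ is true and in kind 2 otherwise. In a conjunction, a true thread reaches $E_\psi$ in code, while a false thread skips it and returns to kind 2.

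*Two nested pairs.* Write the state as an integer, positive for parenthesis depth and negative for bracket depth. Put $E_{\rm true}={}$`([`, $E_{\rm false}={}$`[(` and
$$E_{\varphi\wedge\psi}=E_\varphi\ \texttt{)}\ E_\psi\ \texttt{]][}\,.$$
For a disjunction, exchange the two kinds. Then $E_\varphi$ sends $0$ to $1$ if $\varphi$ is true and to $-1$ otherwise, and moves every nonzero state one step away from zero. In a conjunction, the last three letters send both $-1$ and $-2$ to $-1$, and send $h-2$ to $h-1$ for $h<0$.

One initial quote in the first case, or one final closer in the others, completes the reduction.

### B.5 Completeness

The lexer needs one counter, so it runs in logarithmic space. For $c\le1$ it is an input-driven pushdown automaton. At every `(`, it pushes a bit recording whether this letter took it out of code. At every `)`, it pops, and it returns to code if the bit is set. Unmatched parentheses can be matched by inert ones added at the ends. Input-driven languages are in $\mathsf{NC}^1$ (Dymond, 1988).

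Now suppose there are two nested kinds and any third kind $\langle,\rangle$. For $d\ge1$, put
$$G_d=\texttt{)}\ \ \langle\ \ \{\texttt{)[}\}^{d-1}\ \ \rangle\ \ \texttt{)(}\ \ \{\texttt{](}\}^{d-1},$$
where the braces denote repetition. We claim that $G_d$ sends parenthesis depth $1$ to $d$, and depth $g+1$ to $g$ for $g\ge1$.

- A thread at depth 1 spends the first repetition in the third kind. It reaches depth 1 at `)(` and then gains $d-1$.
- If $g<d$, the first repetition takes the thread to bracket depth $d-g$. The second returns it to parenthesis depth $g$.
- If $g\ge d$, the first repetition lowers the depth to $g-d+1\ge1$. The word `)(` preserves it, and the second repetition restores $g$.

Given a jump program, write `(`, then $G_{j(i)-i}$ for $i=1,\dots,m$, then `)`. Depth $h$ before block $i$ means that the run next visits node $i+h-1$. The lexer ends in code exactly when the program accepts. ∎

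## C Dialect Proofs

### C.1 The C Dialect

Extend the lexer to invalid texts by letting a newline end any literal. It has nine states: code, code after a slash, two literal states, their two escape states, line comment, block comment, and block comment after a star. Fix $G$ and $X$ as in Appendix B, and words representing the elements of $G$.

If some word contains a newline, then $|X|\le2$, because only code and block comment can follow a newline.

Otherwise the line-comment state is absorbing. No other thread from $X$ enters it, since $G$ permutes $X$. There are two cases.

- Some word contains a character other than slash, star or backslash. After it, all these threads lie in code, a literal state or block comment. So there are at most four of them.
- No word does. Then each thread stays within one literal state and its escape state, or within the four code and block-comment states.

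In every case all orbits have at most four points. Thus $G$ embeds in a product of copies of $S_4$ and is solvable. Lemma 2 gives the state sequence, from which boundaries are read locally.

### C.2 JavaScript at Bounded Depth

At bounded brace depth the lexer is finite-state, so Occurs is in $\mathsf{NC}^1$. Consider the words

```
t1 = ;"      t2 = ;'      t3 = ;`      t4 = ;/*/;
```

They act on code, the two literal states, template and block comment. Each exchanges code with one of the other four states and fixes the rest.

Spell the product from (F2) as a sequence $W$ of these words, and let $W'$ list the same words in reverse order. Use the program

```
fn f() { W ;z; W' ; }
```

Since $W'$ undoes $W$, the text is valid. Its body consists of literals, comments, semicolons and possibly `z`. The identifier `z` occurs exactly when the product is the identity.

Finally, insert $(t_1t_2t_3t_4)^5$ between consecutive factors. As $t_1t_2t_3t_4$ is a 5-cycle, this word acts as the identity and takes every thread through code. All literals and comments then have bounded length.

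### C.3 Raw Strings

Two counters give membership in $\mathsf{LOGSPACE}$. Let $O_k$ be the opener with $k$ hashes, followed by a blank, and let $C_k$ be the corresponding closer. For a jump program, take a function with body
$$O_1\quad C_1;O_{j(1)}\quad\cdots\quad C_m;O_{j(m)}\quad C_{m+1};\texttt z;O_{m+2}\quad C_{m+2};$$
A string opened by $O_j$ closes exactly at $C_j$, because every quote in between is followed by fewer than $j$ hashes. So the lexer follows the run, and `z` occurs exactly when the program accepts. The text is valid and has length $O(m^2)$.

For Rust with nested comments, realize the first translation of Appendix B.4 as follows. Use `;"` for $q$, `/*` for the opener, and `// */` followed by a newline for the closer, all separated by blanks. This closer is harmless in code. The body $q\,E_\varphi\,\texttt{;z;}\,(\,q\,)\,\texttt{;}$ always ends in code, and `z` occurs exactly when $\varphi$ is false.

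### C.4 Interpolation

The lexer is a deterministic pushdown automaton, which gives membership. Read `{` as stack bit 0 and `${` as stack bit 1. Define these words, to be separated by blanks:

```
push0  = +{x:0        push1  = +`${0        swap = +"
popS   = }+'`         popD   = }+"`
mergeS = /*'/**/      mergeD = /*"/**/
```

From code, a push word pushes its bit and ends in code. A pop word removes the top bit. It ends in code if the bit was 1, and otherwise in a single-quoted (S) or double-quoted (D) literal. The word `swap` exchanges code and D. A merge word sends both code and its own literal state to code. Every word without a single quote is inert in S, and the push words are inert in D.

Write $\operatorname{push}(u)$ for the sequence of push words spelling $u$. For node $i$ of a stack program, use the block
$$\texttt{popS popD}\ \operatorname{push}(u_{i1}10^{d_{i1}-1})\ \texttt{swap}\ \operatorname{push}(u_{i0}10^{d_{i0}-1})\ \texttt{mergeD mergeS}.$$

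We claim that before block $i$ the lexer is in code with stack $s10^h$, top on the right, where the program next visits node $i+h$ with stack $s$. If $h>0$, the first word removes a zero, and the thread stays in S until the last word. If $h=0$, the first two words remove the marker 1 and the top bit $\beta$ of $s$. Exactly the push sequence for $\beta$ is then read in code. This proves the claim.

Begin the text with `0` and $\operatorname{push}(01)$, and end it with `popS popD +z mergeD`. The final stack is empty, and `z` occurs exactly when the answer is 1. Whenever the lexer is in code between two of the words, it has just read a complete operand. So the text is a correct expression built from sums, strings, templates and object literals. ∎

### C.5 Proof of Corollary 1

On the hard instances, either task determines Occurs by a disjunction over positions. Part 1 follows from (F1).

For part 2, take a graph that is one $n$-cycle or two $n/2$-cycles. In $O(1)$ rounds, compute for each of the $2n$ directed edges $e$ its continuation $\tau(e)$ around the cycle. Fix an edge $e_0$. There are two cycles exactly when $\tau^{n/2}(e_0)=e_0$.

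This test is a jump program with $n^2$ nodes $(t,e)$, so Appendix C.3 gives a text of length $O(n^4)$. Choose $n=\Theta(L^{1/4})$ and pad to length $L$. Each character depends on one value of $\tau$, so the text is generated in $O(1)$ rounds.

A position's state has $O(n^{4/5})$ words. Machines with $O(n^{9/10})$ words simulate a layer in $O(1)$ rounds, as in Sanford et al. One machine handles each pair of positions. Trees of fan-in $n^{1/10}$ distribute states and collect, for each head, the maximum score, the number of maximizers and the sum of their values. A transformer with $T$ layers thus gives a protocol with $O(T)$ rounds, and the conjecture yields $T=\Omega(\log L)$. ∎

## D Segmentation Proof

**Nodes.** A node $(p,\mu)$ means that the lexer is about to read position $p$ in mode $\mu\in\{\text{code},\text{template}\}$. There are three types.

- An *exit* is a `}` in code mode, or the end marker.
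- A *call* is a `{` in code mode or a `${` in template mode. Its callee $\kappa(v)$ is the code node immediately after it.
- Every other node is a *step*. A backtick switches mode. Otherwise, a code node steps over the lexeme, blank or comment that would start there, and a template node steps over one character or escape. An unclosed literal steps to the end marker.

All steps are computed by $O(1)$ lookups. A word ends before the next non-word character, and a comment at its next closer. A quoted literal ends at the next equal quote preceded by an even run of backslashes. For raw strings, give key $k$ to each position that ends a quote followed by $k$ hashes. The opener looks up key $k$ and skips the first hit if it uses the opener's own quote.

The nodes visited by the true run form *frames* $v_0,\dots,v_k$, one for the whole text and one for each call. Each frame ends in an exit. Within its frame, a call is followed by the node just after the exit of its callee's frame, in the mode of the call.

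**Jumping.** Let $J_0(v)$ be the successor of $v$ if $v$ is a step, and $v$ otherwise. If $v=(p,\mu)$ is a call, $J_t(v)=v$, and $J_t(\kappa(v))$ is an exit at position $e\le L$, set $J_{t+1}(v)=(e+1,\mu)$. In all other cases set
$$J_{t+1}(v)=J_t(J_t(v)).$$
For a visited node, the pointer stays in its frame and never moves backwards.

Give an exit weight 0, a step weight 1, and a call weight one plus twice the weight of its callee's frame.

**Claim.** *If consecutive nodes $v_i,\dots,v_{j-1}$ of a frame have total weight less than $2^s$, then $J_{3s}(v_i)$ is at or after $v_j$.*

For $s=0$ the interval is empty. For $s>0$ and a nonempty interval, choose $v_l$ in it so that the parts strictly before and after $v_l$ each weigh less than $2^{s-1}$. If $v_l$ is a call, its callee's frame also weighs less than $2^{s-1}$.

Put $t=3(s-1)$ and apply induction. At time $t$, the pointer of $v_i$ has reached $v_l$, and the pointer of every node in the later part has reached $v_j$. By time $t+1$, the pointer of $v_l$ has passed $v_l$. Hence the pointer of $v_i$ passes $v_l$ by time $t+2$ and reaches $v_j$ by time $t+3$. This proves the claim.

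The outermost frame weighs at most $2^DL$. It is therefore crossed by time $T=3(D+\lceil\log_2(L+1)\rceil)$.

**Marking.** Store all the $J_t$ and put $M_T=\{(1,\text{code})\}$. For $t=T-1,\dots,0$, set
$$N_t=M_{t+1}\cup\kappa(M_{t+1}),\qquad M_t=N_t\cup J_t(N_t),$$
where $\kappa$ applies only to calls. Each update takes $O(1)$ lookups and marks only visited nodes.

By induction on $t$, if $v\in M_t$, then $M_0$ contains every node visited from $v$ until just before $J_t(v)$. This is clear for $t=0$. If $J_{t+1}(v)$ arose by composition, both $v$ and $J_t(v)$ lie in $M_t$. If it arose by finishing a call, then $v$, its callee and the callee's exit all lie in $M_t$. In both cases the induction hypothesis covers the whole stretch.

Thus $M_0$ contains every visited node before the end marker, and these nodes give the boundaries. We used $O(T)$ layers and registers. ∎

## E Interning Proof

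### E.1 Stages

We represent each unfinished lexeme by a string, so that two lexemes are equal exactly when their strings are. The strings are stored consecutively, and each symbol carries the index of its lexeme. Let $\ell$ be an input-independent bound on their total length, initially $L$.

A *stage* with block length $n$ has three steps.

1. Cut each string from the left into blocks of $n$ symbols, padding the last block with a reserved symbol 0.
2. Replace some blocks by a fresh symbol that records the stage and the first block with the same content. Whether a block is replaced must depend only on its content. Keep the other blocks, without padding.
3. Finish each string of length one by looking up the first such string with the same symbol. Remove these strings and close the gaps.

Equal strings remain equal. Distinct strings remain distinct, because the substitution can be undone. The bookkeeping takes $O(1)$ prefix counts and lookups.

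A string of length $x>n$ has at most $2x/n$ blocks. So if $U$ blocks are not replaced, the new total length is at most
$$2\ell/n+nU.\tag{1}$$

For $n=4$, a whole block is a lookup key, so every block can be replaced and the stage need not be recorded. The length halves. This is classical doubling, and it proves part 1.

### E.2 Expansion

Let $\mathbb F=\mathbb F_{2^k}$, where $k=O(\log L)$ is even and large enough to represent all symbols and to ensure $|\mathbb F|\ge L$. Since $3$ divides $2^k-1$, there is a non-cube $\alpha\in\mathbb F$. If $n\ge3$ is a power of 3, then $E=X^n-\alpha$ is irreducible (Lang, 2002, Theorem VI.9.1).

View a block as a polynomial $f$ of degree less than $n$. Put $m=\lceil\log_2L\rceil$ and $f_j=f^{2^j}\bmod E$. Fix a set $Y\subseteq\mathbb F$ of $d>nm$ seeds, and define
$$\Gamma_y(f)=(y,f_0(y),\dots,f_{m-1}(y)).$$

**Lemma 3** (Guruswami, Umans and Vadhan, 2009). *For any $K\le2^m$ distinct blocks, the tuples $\Gamma_y(f)$ with $y\in Y$ take at least $(d-nm)K$ distinct values.*

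We repeat their proof because we use only a subset of the seeds.

*Proof.* Otherwise, linear algebra gives a nonzero polynomial
$$P=\sum_{i<K}p_i(X)\prod_{j<m}Z_j^{i_j},\qquad \deg p_i<d-nm,$$
that vanishes on all the tuples, where $i_j$ is the $j$th binary digit of $i$. As $E$ has no root in $\mathbb F$, we may divide by a power of $E$ and assume that it does not divide every $p_i$.

For each of the blocks $f$, the polynomial $P(X,f_0,\dots,f_{m-1})$ has degree less than $d$ and vanishes on $Y$, so it is zero. Reducing modulo $E$ gives $\sum_i p_if^i=0$ in the field $\mathbb F[X]/(E)$. A nonzero polynomial of degree less than $K$ then has $K$ roots, a contradiction. ∎

### E.3 A Fast Stage

For each seed $y$, group the block occurrences into buckets by $\Gamma_y$. A block *wins at $y$* if it equals the bitwise majority of its bucket, with ties resolved as 0. We replace the blocks that win at some seed. This depends only on content. All winners in a bucket are equal, and all copies of a winner are winners in that bucket. So the first winner in the bucket is the first block with that content.

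To bound $U$, list the distinct contents in order of multiplicity, $\mu_1\ge\mu_2\ge\cdots$. Let $c_i$ count the seeds at which content $i$ collides with an earlier content. Lemma 3 gives $\sum_{i\le K}c_i\le nmK$ for every $K$. Summation by parts yields
$$\sum_i\mu_ic_i\le nm\sum_i\mu_i\le nm\ell .$$
Hence, for some seed, at most $nm\ell/d$ blocks differ from the most frequent content of their bucket.

In a bucket with a strict majority, only those blocks can lose. In any other bucket, they make up at least half of it. Thus $U\le2nm\ell/d$. With $d=n^3m$, equation (1) bounds the new length by $4\ell/n$.

### E.4 Implementation and Depth

A threshold gate is a difference of two ReLUs. So, in dimension $\operatorname{polylog}L$, any $\mathsf{TC}^0$ function of $\operatorname{polylog}L$ local bits takes $O(1)$ layers. This covers integer division (Hesse et al., 2002) and multiplication and exponentiation in $\mathbb F_{2^k}$ (Healy and Viola, 2006). A register is converted to binary by fetching the digits of the corresponding position. Long keys are matched by inner products of $\pm1$ vectors.

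Assign one position to each triple consisting of a block, a seed $y$ and an index $i<n$. This needs at most $\ell n^4m$ positions. Each performs four steps.

1. Fetch the $i$th symbol $x$ of its block. For all $j<m$, compute
$$x^{2^j}\,\alpha^{\lfloor i2^j/n\rfloor}\,y^{\,i2^j\bmod n}.$$
In characteristic two, these terms sum over $i$ to $f_j(y)$.
2. Average their bits over the positions with the same block and seed. Multiplying by $n$ and taking parities gives $\Gamma_y(f)$.
3. Average the bits of $x$ over the positions with the same key $(\Gamma_y(f),i)$, and compare with $1/2$. Any nonzero difference is at least $1/(2L)$, so the comparison survives rounding.
4. Use lookups to test whether all symbols agree with the majority, to find the first winner of the bucket, and to pass its index to the block.

A fast stage therefore takes $O(1)$ layers and heads.

Let $\rho=L/\ell$. After $O(\log\log L)$ stages with $n=4$, we have $\rho\ge\max\{(3m)^5,12^{10}\}$. From then on, let $n$ be the largest power of 3 with $n^5\le\rho$. Then $n\ge m$, so $\ell n^4m\le L$ and the fast stage fits. It raises $\rho$ to
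$$\rho n/4\ \ge\ \rho^{6/5}/12\ \ge\ \rho^{11/10}.$$
After $O(\log\log L)$ fast stages we have $\rho>L$, so no unfinished lexeme remains. ∎
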